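# The Minimax Rate for Detecting the Components of a Non-parametric Multivariate Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong a component of a non-parametric finite mixture must be in order to be detected. The data are $N$ observations of $K\ge2$ variables that are independent given a latent class. Call an estimator of the number of classes *valid* if, under every distribution, it overestimates with probability at most $\delta$. We construct a valid estimator $\widehat M$, whose only input besides the data is $\delta$, such that any mixture with $s$-Hölder components lies within $O_P(\rho_N)$ of a sum of $\widehat M$ product functions, where $\rho_N=N^{-s/(2s+K/(K+1))}$. For every $K$ and $s$, we prove that no valid estimator has a better rate once sufficiently many classes are allowed. When $K=2$, three classes suffice, and the smallest detectable singular value of the density is of exact order $N^{-3s/(6s+2)}$. These rates lie strictly between the classical rates for testing and for estimation. Our estimator learns its kernel from the data, and we show that singular value thresholding with a fixed kernel loses a power of $N$ at every bandwidth.

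## 1. Introduction

An analyst who models unobserved heterogeneity by a finite mixture must first decide how many classes the data support. This paper determines the limits of that decision when no parametric form is imposed on the classes. We observe $N$ independent copies of $X=(X^1,\dots,X^K)$, whose law is

$$
P=\sum_{m=1}^M\pi_m\,P_m^1\otimes\cdots\otimes P_m^K. \tag{1.1}
$$

Identification in this model was studied by Hall and Zhou [11], Allman, Matias and Rhodes [1], and Kasahara and Shimotsu [13].

Our starting point is the work of Kwon and Mbakop [17]. For $K=2$ and linearly independent components, they show that $M$ is the rank of the integral operator $T$ defined by the density of $X$. They smooth $T$ with a kernel and threshold the empirical singular values. Their estimator is a finite-sample lower confidence bound for $M$, with no smoothness assumption. One-sided statements are all one can ask for here, since a class of tiny weight can never be excluded (see Donoho [8]). They leave open the optimal choice of kernel and bandwidth. Behind that choice lies a more basic question: how weak a component can be found by *any* procedure with the same guarantee?

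We show that for components of smoothness $s$ the answer is

$$
\rho_N=N^{-s/(2s+\beta)},\qquad \beta=\frac K{K+1}. \tag{1.2}
$$

The value $\beta=1/2$ would give the univariate rate for goodness-of-fit testing (Ingster and Suslina [12]), and $\beta=1$ would give the univariate rate for density estimation.

Our results have four parts. First, no procedure with the above guarantee improves on (1.2), even if it knows $s$ (Theorems 2.1 and 2.2). Secondly, one estimator attains (1.2) for all $s$ and $M$ simultaneously, without a linear independence assumption (Theorem 3.1). It loses no logarithmic factor, not even the iterated logarithm that adaptation costs when testing a simple hypothesis (Spokoiny [22]). Thirdly, no fixed kernel and bandwidth make the estimator of [17] optimal (Proposition 2.1). Fourthly, the gap between (1.2) and the testing rate is caused by the distribution-free guarantee. For $s\ge1/4$, the singular values of a smooth mixture can be *estimated* with an error polynomially smaller than the size at which they can be *certified* to be nonzero (Proposition 3.1).

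Other work on non-parametric order selection establishes consistency at a fixed distribution; see Du Roy de Chaumaray and Marbac [9] for (1.1) and Lehéricy [18] for hidden Markov models. Gassiat and Naulet [10] obtain minimax results for the order of a Gaussian location mixture. Chen and Fang [4] test the rank of a matrix of fixed size, and Carpentier and Nickl [3] test a zero matrix against low-rank alternatives. Deciding between one and two classes is an independence test, for which Berrett, Kontoyiannis and Samworth [2] attain classical testing rates with valid permutation tests. Vandermeulen and Ledent [25] and Chhor, Klopp and Tsybakov [5] estimate low-rank densities at the univariate rate, up to logarithms, which is polynomially slower than (1.2). To our knowledge, the minimax rate for the present problem was not known even for $K=2$ and $M=3$.

Several of our tools are borrowed. Smoothing followed by a rank-thresholding rule is the idea of [17]. Learning a direction on one subsample and testing it on another is studied by Kim and Ramdas [15]. We also use a step of higher-order orthogonal iteration [7], levelwise thresholding [14], and a change of density in the style of Lewis [19] and Maronna [20]. The lower bound for general $K$ uses an identifiability theorem of Chiantini and Ottaviani [6].

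Section 2 gives the model and the lower bounds, Section 3 constructs the estimator, and Section 4 concludes. The proofs are collected in Section 5.

**Notation.** We write $\|\cdot\|_q$ for the $L^q$ norm, $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. A real tensor has rank at most $r$ if it is a sum of $r$ tensor products of real vectors. Constants in $\lesssim$ and $O_P$ do not depend on $N$, and are uniform over the class of densities under consideration.

## 2. Model and lower bounds

We take $X\in[0,1]^K$. For any law $P$ on this cube, let $M(P)$ be the least $M$ for which (1.1) holds, with $M(P)=\infty$ if there is none. Fix $\delta\in(0,1/3)$. An estimator $\widetilde M$ is **valid** if

$$
P^N\big(\widetilde M\le M(P)\big)\ge1-\delta\qquad\text{for every law }P. \tag{2.1}
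$$

Smoothness is used only to measure power. For $s>0$, let $s_0$ be the largest integer less than $s$. Let $\|g\|_{C^s}$ be $\max_{j\le s_0}\|g^{(j)}\|_\infty$ plus the $(s-s_0)$-Hölder seminorm of $g^{(s_0)}$. For $L>1$, let $\mathcal F(M,s,L)$ be the set of mixtures

$$
f(x)=\sum_{m=1}^M\pi_m\prod_{k=1}^Kf_m^k(x_k)
$$

of densities with $\|f_m^k\|_{C^s}\le L$. The weights may vanish, and the components need not be separated.

We measure the part of $f$ that $r$ components cannot explain by

$$
\Delta_r(f)=\inf\Big\{\Big\|f-\sum_{i=1}^r g_i^1\otimes\cdots\otimes g_i^K\Big\|_1:\ g_i^k\in L^1[0,1]\Big\}.
$$

The functions $g_i^k$ may take either sign. Define $\Delta_r^{(2)}(f)\ge\Delta_r(f)$ in the same way with $L^2$ in place of $L^1$.

### 2.1. The $K=2$ case

Let $T$ be the operator on $L^2[0,1]$ with kernel $f$. By the Eckart–Young theorem, $\Delta_r^{(2)}(f)^2=\sum_{j>r}\sigma_j(T)^2$. For $f\in\mathcal F(M,s,L)$ we thus have $\Delta^{(2)}_{M-1}(f)=\sigma_M(T)$, the quantity that governs the performance of the estimator of [17].

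**Theorem 2.1.** *Let $K=2$, $M\ge3$, $s>0$ and $L>1$. There is $c>0$ such that, for every $N$ and every valid $\widetilde M$, some $f\in\mathcal F(M,s,L)$ satisfies*

$$
\sigma_M(T)\ge\Delta_{M-1}(f)\ge cN^{-3s/(6s+2)}\qquad\text{and}\qquad P_f(\widetilde M\ge M)\le2\delta .
$$

**Remark 2.1.** The proof uses (2.1) only for densities in $\mathcal F(M-1,s/2,L)$. So the bound already applies to an analyst who is unsure of the smoothness by a factor of two. The restriction is related in spirit to the limits on adaptive confidence sets found by Robins and van der Vaart [21].

### 2.2. The general case ($K\ge2$)

Under either linear independence assumption of [17], some grouping of the coordinates into two sets gives an operator of rank $M$. Hence $\Delta_{M-1}(f)>0$. The distance $\Delta_r$ also registers components that no such operator reveals, and these can be harder to find.

**Theorem 2.2.** *Let $K\ge3$. For every sufficiently large $r$, depending only on $K$, there is $M_0=M_0(K,r)$ with the following property. For all $s>0$ and $L>1$ there is $c>0$ such that, for every $N$ and every valid $\widetilde M$, some $f\in\mathcal F(M_0,s,L)$ satisfies*

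$$
\Delta_r(f)\ge c\rho_N\qquad\text{and}\qquad P_f(\widetilde M>r)\le2\delta .
$$

*For $K=3$ the conclusion also holds with $r=4$ and $M_0=27$.*

In both theorems, $f$ is a sum of terms that oscillate rapidly in at most one coordinate. Adding a single term that oscillates in all $K$ coordinates *lowers* the number of components. A valid estimator has to rule out this term, which the data can see only through $K$ weakly estimated directions.

### 2.3. Connection to the approach of Kwon and Mbakop

Let $K=2$. Let $a_1,a_2$ be bounded measurable maps from $[0,1]$ into separable Hilbert spaces. They may depend on $N$, $s$ and $M$, but not on the data. Put

$$
T_x=a_1(x_1)\otimes a_2(x_2),\qquad \widehat T=\frac1N\sum_{i=1}^NT_{X_i},\qquad v_f^2=E_f\|T_X-E_fT_X\|_{HS}^2 .
$$

For a data-dependent threshold $\hat\tau>0$, consider

$$
\widetilde M=\#\Big\{j:\Big(\sum_{i\ge j}\sigma_i(\widehat T)^2\Big)^{1/2}\ge\hat\tau\Big\}. \tag{2.2}
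$$

The estimator of [17] is (2.2) with $a_k(x)$ a rescaled kernel centred at $x$. When their level parameter is at most $0.1$, the threshold of their Theorem 3.1 satisfies

$$
P_f\big(\hat\tau\ge2v_f/\sqrt N\big)\ge0.9, \tag{2.3}
$$

by the Hoeffding bound in the proof of their Proposition 3.1.

**Proposition 2.1.** *Let $M\ge3$, $s>0$ and $L>1$. There is $c>0$, not depending on $N$, $a_1$ or $a_2$, such that the following holds. If (2.3) holds on $\mathcal F(M,s,L)$, then some $f$ in this class has $\sigma_M(T)\ge cN^{-s/(2s+1)}$ and $P_f(\widetilde M<M)\ge1/2$.*

## 3. Estimation

We begin with a heuristic account of (1.2). A feature of $f$ at resolution $1/d$ has amplitude $\varepsilon\lesssim d^{-s}$. If $N\varepsilon^2\ll d$, it cannot be estimated consistently. An unbiased estimate nevertheless has correlation about $(N\varepsilon^2/d)^{1/2}$ with it. Projecting all $K$ coordinates on such estimates does not increase the rank, and leaves a signal of size $\varepsilon(N\varepsilon^2/d)^{K/2}$ in a tensor of bounded dimension. On fresh data, that tensor is estimated with error $N^{-1/2}$. The two sizes match when $N\varepsilon^2=d^{K/(K+1)}$, which gives (1.2).

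Let $N\ge12$, and split the data into six subsamples of size $n=\lfloor N/6\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_6$. For each integer $1\le\ell\le\log_2n$, Section 3.1 uses the first five subsamples to build bounded maps $a_k:[0,1]\to\mathbb R^{p_k}$. Put $Z(x)=a_1(x_1)\otimes\cdots\otimes a_K(x_K)$. With the threshold $\hat\tau_\ell$ of Section 3.2, define

$$
\widehat M_\ell=\min\big\{r\ge1:\ |\mathbb P_6Z-G|\le\hat\tau_\ell\text{ for some }G\text{ of rank}\le r\big\},\qquad \widehat M=\max_\ell\widehat M_\ell. \tag{3.1}
$$

For $K=2$, $\widehat M_\ell$ is a singular value thresholding rule like (2.2), with a learned kernel.

**Theorem 3.1.** *Let $K\ge2$.*

*(i) The estimator $\widehat M$ is valid for every $N\ge12$.*

*(ii) For all $M\ge1$, $s>0$, $L>1$ and $\eta>0$ there is $C$ such that, for every $N\ge12$,*

$$
\sup_{f\in\mathcal F(M,s,L)}P_f\big(\Delta_{\widehat M}(f)\ge C\rho_N\big)\le\eta .
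$$

*(iii) If $K=2$, then (ii) also holds with $\Delta^{(2)}_{\widehat M}$ in place of $\Delta_{\widehat M}$.*

In particular, $P_f(\widehat M=M)\ge1-\delta-\eta$ whenever $f\in\mathcal F(M,s,L)$ and $\Delta_{M-1}(f)\ge C\rho_N$. Combining Theorem 3.1 with Theorems 2.1 and 2.2 gives our main conclusion.

**Corollary 3.1.** *For every $K\ge2$ there is $M_0(K)$, with $M_0(2)=3$ and $M_0(3)\le27$, such that for all $M\ge M_0(K)$, $s>0$ and $L>1$,*

$$
\inf\Big\{\rho:\ \inf_{\widetilde M\ \mathrm{valid}}\ \sup_{f\in\mathcal F(M,s,L)}P_f\big(\Delta_{\widetilde M}(f)\ge\rho\big)\le\delta\Big\}\ \asymp\ N^{-s/(2s+K/(K+1))}.
$$

*For $K=2$ and each $M\ge3$, a valid estimator can equal $M$ with probability at least $1-2\delta$, uniformly over $\{f\in\mathcal F(M,s,L):\sigma_M(T)\ge\rho\}$, if $\rho\ge CN^{-3s/(6s+2)}$. If $\delta<1/4$, none can do so for $\rho\le cN^{-3s/(6s+2)}$.*

**Remark 3.1.** For $K>2$, one may also apply the bivariate estimator to every pair of coordinates, at level $\delta/\binom K2$, and take the maximum. This recovers $M$ as soon as one pairwise operator has $\sigma_M\ge CN^{-3s/(6s+2)}$. That rate is optimal for $M\ge3$: append independent uniform coordinates in Theorem 2.1.

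The next result shows that validity is what makes the rate slow. That a spectrum can be easier to estimate than the underlying matrix is known in other models; see Kong and Valiant [16].

**Proposition 3.1.** *Let $K\ge2$, $s\ge1/4$ and $\beta'\in(1/2,1)$. There are estimators $\widehat\Delta_r$, depending on $(M,s,\beta')$, such that uniformly over $\mathcal F(M,s,L)$,*

$$
\sup_r\big|\widehat\Delta_r-\Delta_r^{(2)}(f)\big|=O_P\big(N^{-s/(2s+\beta')}\big).
$$

Thus, if (2.1) were required only on $\mathcal F(M,s,L)$, thresholding $\widehat\Delta_r$ would give exponents arbitrarily close to $2s/(4s+1)$.

### 3.1. Computation of the kernel

Fix $\ell$. Let $V_j$ be the space of piecewise polynomials of degree less than $\ell$ on the $2^j$ dyadic intervals. Let $\Pi_j$ be the orthogonal projection on $V_j$, with $\Pi_{-1}=0$, and put $D_j=\Pi_j-\Pi_{j-1}$. We write $D_j(x,y)$ for its kernel. Group the levels into bands of length $h=\lceil(\log_2n)/\ell\rceil$:

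$$
I_b=\{bh,\dots,(b+1)h-1\},\qquad Q_b=\sum_{j\in I_b}D_j .
$$

A *block* is a vector $\mathbf b$ of $K$ nonnegative integers, and $f_{\mathbf b}=(Q_{b_1}\otimes\cdots\otimes Q_{b_K})f$. Its *long* coordinate $k(\mathbf b)$ is the first index at which $b_k$ is largest. The other coordinates are *short*. Steps 1 and 2 are carried out for every $\mathbf b\in\{0,\dots,2\ell\}^K$.

**Step 1 (short coordinates).** Estimate the coefficients of $f_{\mathbf b}$ in an orthonormal product basis by empirical means, once with $\mathbb P_1$ and once with $\mathbb P_2$. For a short coordinate $k$, arrange the estimates as matrices $Y_1,Y_2$ whose rows correspond to coordinate $k$. Take orthonormal eigenvectors for the $\ell$ largest eigenvalues of $Y_1Y_2^\top+Y_2Y_1^\top$. They define functions $w_{\mathbf b,k,1},\dots,w_{\mathbf b,k,\ell}$ in the range of $Q_{b_k}$.

**Step 2 (the long coordinate).** Let $k=k(\mathbf b)$. For each of the $\ell^{K-1}$ products $v(x_{-k})=\prod_{l\ne k}w_{\mathbf b,l,i_l}(x_l)$, put $u(x_k)=\int fv\,dx_{-k}$. The function

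$$
\hat u_{j,t}=\mathbb P_t\big[D_j(\cdot,X^k)\,v(X^{-k})\big]
$$

is a conditionally unbiased estimate of $D_ju$ for $t\ge3$. Define

$$
\mathcal J=\big\{j\in I_{b_k}:\langle\hat u_{j,3},\hat u_{j,4}\rangle>2^{j\beta}/n\big\},\qquad \hat u_t=\sum_{j\in\mathcal J}\hat u_{j,t}. \tag{3.2}
$$

For each coordinate $k$, let $\mathcal S_{k,t}$ be the span of all the functions $w$ and $\hat u_t$ of the variable $x_k$ produced in these two steps. Its dimension is bounded in terms of $\ell$ and $K$.

**Step 3 (normalization).** Tall narrow peaks in these functions would inflate the threshold. The following lemma lets us damp them.

**Lemma 3.1.** *Let $\mathcal S$ be a $p$-dimensional subspace of some $V_j$. There is $\omega:[0,1]\to(0,1]$ such that $\int\omega^{-1}\le1+p$ and $\|\omega g\|_\infty^2\le\int\omega g^2$ for all $g\in\mathcal S$.*

Let $\omega_k$ be the weight for $\mathcal S_{k,3}$. Equip $\mathcal A_k=\mathcal S_{k,5}+\omega_k\mathcal S_{k,5}$ with the norm

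$$
\|g\|_*=\max\big(\|g\|_2,\ n^{-1/(2K)}\|g\|_\infty\big).
$$

Let $a_k=(a_{k,1},\dots,a_{k,p_k})$ be a basis of $\mathcal A_k$ that maximizes the absolute determinant subject to $\|a_{k,i}\|_*\le1$ (an Auerbach basis). By Cramer's rule,

$$
g=\sum_ic_ia_{k,i}\quad\Longrightarrow\quad\max_i|c_i|\le\|g\|_* . \tag{3.3}
$$

Ties in all steps are broken measurably.

### 3.2. Computation of the threshold rule

With $\delta_\ell=\delta/(2\ell(\ell+1))$ and $R=\sup_x|Z(x)|$, set

$$
\hat\tau_\ell^2=\frac{2\,\mathbb P_6|Z|^2}{n\delta_\ell}+\frac{4R^2}{(n\delta_\ell)^2}. \tag{3.4}
$$

No step of the construction uses $s$, $L$ or $M$.

## 4. Conclusion

Among procedures that control overestimation under every distribution, the components of a smooth mixture can be detected at the rate $N^{-s/(2s+K/(K+1))}$, and in general no faster. A learned kernel attains this rate without knowledge of the smoothness or of the order.

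The results have some limits. For $K\ge3$, the lower bound uses mixtures with many components, and we have not determined the exponent for each small $M$. Like the singular values in [17], the distance $\Delta_r$ ignores components that are needed only to keep the factors nonnegative. Finally, our constants are large, and for $K\ge3$ the rule (3.1) requires a low-rank tensor approximation. A version tuned for moderate samples remains to be developed.

## 5. Proofs

### 5.1. Lower bounds

Throughout this subsection, $p$ is a fixed integer. Let $\psi\ne0$ be a smooth function with compact support in $(0,1)$, with $|\psi|\le1/2$, and orthogonal to all polynomials of degree less than $p$. For an integer $d$ and independent uniform signs $\xi=(\xi_i^k)$, put

$$
\zeta_k(x)=\sum_{i=1}^d\xi_i^k\,\psi(dx-i+1).
$$

Then $\zeta_k$ is orthogonal to the same polynomials, $\|\zeta_k\|_2=\|\psi\|_2$, and $\|\zeta_k\|_{C^t}\lesssim d^t$ for each $t>0$. Consequently, a fixed basis of these polynomials together with $\zeta_k$ has a dual system that is bounded uniformly in $d$ and $\xi$.

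We bound $\Delta_r$ from below as follows. For bounded vector-valued maps $b_k$, the map $g\mapsto\int g\,(b_1\otimes\cdots\otimes b_K)$ sends sums of $r$ products to tensors of rank at most $r$. Therefore

$$
\Delta_r(f)\prod_k\sup|b_k|\ \ge\ \operatorname{dist}\Big(\int f\,(b_1\otimes\cdots\otimes b_K),\ \{\text{rank}\le r\}\Big). \tag{5.1}
$$

**Lemma 5.1.** *Let $F_0\ge c_0>0$ be a density, and let $|F_k|\le C_0$ and $|a|\le C_0$, none of these depending on $\xi$. Put*

$$
f_\xi(x)=F_0(x)+\varepsilon\sum_{k=1}^K\zeta_k(x_k)F_k(x_{-k}),\qquad g_\xi(x)=f_\xi(x)+a\varepsilon\prod_{k=1}^K\zeta_k(x_k). \tag{5.2}
$$

*There is $c>0$, depending only on $c_0,C_0,K,\delta$, such that if $\varepsilon\le c$ and $N\varepsilon^2\le c^2d^{\beta}$, then the total variation distance between $E_\xi f_\xi^{\otimes N}$ and $E_\xi g_\xi^{\otimes N}$ is at most $\delta$.*

**Proof.** Put $\alpha=c_0/(K+2)$. For small $c$, the functions

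$$
q_k=1+(\varepsilon/\alpha)\zeta_kF_k,\qquad q_0=1+(a\varepsilon/\alpha)\prod_k\zeta_k
$$

are densities, and

$$
g_\xi=\alpha q_0+\alpha\sum_{k=1}^Kq_k+\big(F_0-(K+1)\alpha\big).
$$

The same formula gives $f_\xi$ if $q_0$ is replaced by $1$. The last term is nonnegative and free of $\xi$. Hence both experiments are obtained, by one common randomization, from $N$-samples $\mathbf Y_k$ drawn from $q_k$ for $1\le k\le K$, and an $N$-sample $\mathbf Y_0$ drawn from $q_0$ or from $1$. It suffices to compare these two larger experiments.

The law of $(\mathbf Y_1,\dots,\mathbf Y_K)$ is the same in both. Let $\xi,\tilde\xi$ be conditionally independent draws from the posterior given these $K$ samples, and put $R_k=d^{-1}\sum_i\xi_i^k\tilde\xi_i^k$. The $R_k$ are independent. Integrating the squared likelihood ratio over $\mathbf Y_0$ gives

$$
1+\chi^2=E\Big(1+(a\varepsilon/\alpha)^2\|\psi\|_2^{2K}\prod_kR_k\Big)^N\le E\exp\Big(CN\varepsilon^2\prod_k|R_k|\Big).
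$$

For each point of $\mathbf Y_k$, record which of the $d$ intervals contains its $k$th coordinate. Since $\int\psi=0$, these labels are independent of $\xi$. Condition on them, and let $N_i$ be the number of points with label $i$.

The products $\xi_i^k\tilde\xi_i^k$ are then independent over $i$. Let $\varpi_\pm$ be the densities of the points with label $i$ when $\xi_i^k=\pm1$. The conditional mean of $\xi_i^k\tilde\xi_i^k$ is

$$
\int\frac{(\varpi_+-\varpi_-)^2}{2(\varpi_++\varpi_-)}\le\int\big(\sqrt{\varpi_+}-\sqrt{\varpi_-}\big)^2\le CN_i\varepsilon^2,
$$

by subadditivity of the squared Hellinger distance. So the conditional mean $\mu_k$ of $R_k$ lies in $[0,CN\varepsilon^2/d]$. Hoeffding's lemma and integration against a Gaussian give $E\exp(t(R_k-\mu_k)^2)\le(1-2t/d)^{-1/2}$ for $0\le t<d/2$.

Since $K\ge2$ and $|R_k-\mu_k|\le2$,

$$
\prod_k|R_k|\le\sum_k|R_k|^K\le\sum_k\big(2^K\mu_k^K+4^K(R_k-\mu_k)^2\big).
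$$

It follows that

$$
1+\chi^2\le\exp\big(C(N\varepsilon^2)^{K+1}d^{-K}\big)\big(1-CN\varepsilon^2/d\big)^{-K/2}.
$$

Because $\beta(K+1)=K$, the right side is at most $\exp(Cc^{2K+2})(1-Cc^2)^{-K/2}$. This tends to one as $c\to0$. ∎

We apply the lemma with

$$
d=\lceil N^{1/(2s+\beta)}\rceil,\qquad\varepsilon=cd^{-s}\asymp\rho_N,
$$

for a small constant $c$. If every $g_\xi$ has at most $r$ components, validity and the lemma give $E_\xi P_{f_\xi}(\widetilde M>r)\le2\delta$. To prove either theorem, it therefore suffices to construct a pair (5.2) such that, for every $\xi$:

- **(A)** $g_\xi$ is a mixture of $r$ product densities;
- **(B)** $f_\xi$ belongs to the stated smoothness class;
- **(C)** $\Delta_r(f_\xi)\gtrsim\varepsilon$.

**Proof of Theorem 2.1.** Take $r=p=M-1$, and let $1,\chi_1,\dots,\chi_{M-2}$ be the orthonormal Legendre polynomials on $[0,1]$. Put

$$
\begin{aligned}
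f_\xi&=1+\varepsilon\Big(\chi_1\otimes(\chi_1+\zeta_2)+\zeta_1\otimes\chi_1+\sum_{i=2}^{M-2}\chi_i\otimes\chi_i\Big),\\
g_\xi&=f_\xi+\varepsilon\,\zeta_1\otimes\zeta_2=1+\varepsilon\Big((\chi_1+\zeta_1)\otimes(\chi_1+\zeta_2)+\sum_{i=2}^{M-2}\chi_i\otimes\chi_i\Big).
\end{aligned}
$$

Let $z_0,\dots,z_q\in\mathbb R^q$ be the vertices of a regular simplex with mean zero and identity covariance. For $\mathbb R^q$-valued functions $y,y'$ with integral zero,

$$
1+\sum_{i=1}^qy_i\otimes y_i'=\frac1{q+1}\sum_{m=0}^q(1+z_m\cdot y)\otimes(1+z_m\cdot y').
$$

This is a mixture of $q+1$ product densities when $y,y'$ are uniformly small.

For $g_\xi$, take $q=M-2$ and put $\sqrt\varepsilon$ on each factor. All factors have $C^{s/2}$ norm $O(\sqrt c)$, so $g_\xi\in\mathcal F(M-1,s/2,L)$ for small $c$. This gives (A) and Remark 2.1.

For $f_\xi$, take $q=M-1$. Each term has a polynomial factor. Put $\sqrt c$ on that factor and $\varepsilon/\sqrt c$ on the other. All factors then have $C^s$ norm $O(\sqrt c)$, which gives (B).

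In the bases $(1,\chi_2,\dots,\chi_{M-2},\chi_1,\zeta_k)$, the coefficient matrix of $f_\xi$ is block diagonal, with blocks $1$, $\varepsilon I_{M-3}$ and $\varepsilon\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Its least singular value is at least $\varepsilon/2$. Applying (5.1) to the dual systems gives (C). ∎

For general $K$ we need a tensor with an analogous cancellation. We use the following result of Chiantini and Ottaviani [6, Theorem 1.1 and Section 6].

*If $K\ge3$, $p$ is a power of two and $r\le(p/2)^{K-1}$, then a general tensor of rank $r$ in $(\mathbb C^p)^{\otimes K}$ has a unique decomposition into $r$ rank-one terms, up to their order.*

Here "general" means outside a proper algebraic subset of the closure of the tensors of rank at most $r$.

**Lemma 5.2.** *Let $K\ge3$, let $p$ be a power of two, and suppose $2^Kp^{K-2}\le r\le(p/2)^{K-1}$. There are vectors $z_{mk}\in(0,\infty)^p$ and numbers $\theta_{mk}\in\mathbb R$, for $m\le r$ and $k\le K$, such that the tensors*

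$$
\mathcal N_J=\sum_{m=1}^r\Big(\prod_{k\in J}\theta_{mk}\Big)\bigotimes_{k\notin J}z_{mk},\qquad J\subset\{1,\dots,K\},
$$

*have the following properties.*

*(a) $\mathcal N_{\{1,\dots,K\}}=1$, and $\mathcal N_J=0$ for $2\le|J|<K$.*

*(b) For $k\ge2$, summing $\mathcal N_{\{k\}}$ over its first index gives zero.*

*(c) With $e_0$ an additional basis vector, the tensor $\mathcal T=\sum_m\bigotimes_k(z_{mk}+\theta_{mk}e_0)-e_0^{\otimes K}$ is not a limit of tensors of rank at most $r$.*

**Proof.** *Choice of $z$.* Consider the summation map on the irreducible variety of $r$-tuples of complex tensors of rank at most one. Its general fibre is finite by the cited theorem, so the associated extension of function fields is algebraic. Each coordinate of the tuple therefore satisfies a polynomial equation whose coefficients are polynomials in the sum, with a leading coefficient that does not vanish identically on the image. Near a sum at which no leading coefficient vanishes, all decompositions are uniformly bounded.

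It follows that, for $(z_{mk})$ outside a proper algebraic set:

1. If sums of $r$ tensors of rank at most one converge to $\mathcal N_\emptyset$, then along a subsequence and after relabelling, their terms converge to $\bigotimes_kz_{mk}$. Indeed, the terms are bounded, and each limit point is a decomposition of $\mathcal N_\emptyset$.
2. For each nonempty set $I$ of coordinates, any $\min(r,p^{|I|})$ of the tensors $\bigotimes_{k\in I}z_{mk}$ are linearly independent. This holds generically because rank-one tensors span the whole space.

A proper algebraic set cannot contain the positive orthant, so we may take all $z_{mk}$ positive.

*Choice of $\theta$.* To the nonempty sets $J$, assign disjoint groups $B_J\subset\{1,\dots,r\}$ of size $p^{K-2}$. Set $\theta_{mk}=0$ unless $m\in B_J$ for some $J$ containing $k$. Then $B_J$ contributes to $\mathcal N_{J'}$ only if $J'\subset J$.

Treat the sets $J$ in order of decreasing size. For $m\in B_J$, the product $\prod_{k\in J}\theta_{mk}$ can be any real number. If $|J|\ge2$, the tensors $\bigotimes_{k\notin J}z_{mk}$ with $m\in B_J$ span their space, by property 2. So $\mathcal N_J$ can be given any value, and later choices do not change it. This proves (a).

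For $J=\{k\}$ with $k\ge2$, summing over the first index leaves positive multiples of $\bigotimes_{l\ne1,k}z_{ml}$. For $m\in B_{\{k\}}$ these also span their space. This proves (b).

*Proof of (c).* Suppose that $\sum_m\bigotimes_k(z'_{mk}+\theta'_{mk}e_0)\to\mathcal T$ along a sequence. The part containing no $e_0$ converges to $\mathcal N_\emptyset$. By property 1, after passing to a subsequence, relabelling, and rescaling factors, we have $z'_{mk}\to z_{mk}$.

The part containing $e_0$ in position $k$ only gives

$$
\sum_m\theta'_{mk}\bigotimes_{l\ne k}z'_{ml}\ \to\ \sum_m\theta_{mk}\bigotimes_{l\ne k}z_{ml}.
$$

The $r\le p^{K-1}$ tensors on the right are linearly independent, so $\theta'_{mk}\to\theta_{mk}$. The coefficient of $e_0^{\otimes K}$ therefore tends to $\sum_m\prod_k\theta_{mk}=1$. In $\mathcal T$ this coefficient is zero, a contradiction. ∎

**Proof of Theorem 2.2.** The ranges of $r$ in Lemma 5.2 for $p$ and $2p$ overlap when $p$ is large, so they cover all large $r$. Fix such $r$ and $p$.

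Choose linearly independent polynomial densities $\varphi_1,\dots,\varphi_p$ of degree less than $p$, with

$$
p^{-1}\sum_i\varphi_i=1,\qquad\|\varphi_i-1\|_{C^s}\le\tfrac12\min(1,L-1).
$$

For example, mix the Beta$(i,p+1-i)$ densities with the uniform density. Write $\varphi(z)=\sum_iz_i\varphi_i$, and scale $\psi$ down so that all the functions $y_{mk}=\varphi(z_{mk})+\theta_{mk}\zeta_k$ are positive. Define $\Phi_\varepsilon y=(1-\varepsilon)\int y+\varepsilon y$ and

$$
g_\xi=a\sum_{m=1}^r(\Phi_\varepsilon y_{m1})\otimes y_{m2}\otimes\cdots\otimes y_{mK},\qquad f_\xi=g_\xi-a\varepsilon\,\zeta_1\otimes\cdots\otimes\zeta_K .
$$

The normalizing constant $a$ does not depend on $\varepsilon$, $d$ or $\xi$. Property (A) is clear.

Expand $g_\xi$ according to the set $J$ of coordinates that carry a factor $\zeta_k$. The terms with $2\le|J|<K$ vanish by Lemma 5.2(a). The terms with $1\in J$ carry a factor $\varepsilon$, since $\Phi_\varepsilon\zeta_1=\varepsilon\zeta_1$. So do the terms with $J=\{k\}$ and $k\ge2$, since by Lemma 5.2(b) they integrate to zero in $x_1$. Thus the pair has the form (5.2).

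In the product basis formed from the $\varphi_i$, the coefficients $F_{k,\mathbf i}$ of $F_k$ are bounded. The coefficients $F_{0,\mathbf i}$ of $F_0$ are bounded below by a positive constant, because the $z_{mk}$ are positive and $1=p^{-1}\sum_i\varphi_i$. Now write

$$
f_\xi=\sum_{k=1}^K\sum_{\mathbf i_{-k}}\Big(\frac1K\sum_{i_k}F_{0,\mathbf i}\,\varphi_{i_k}(x_k)+\varepsilon F_{k,\mathbf i_{-k}}\zeta_k(x_k)\Big)\prod_{l\ne k}\varphi_{i_l}(x_l). \tag{5.3}
$$

After normalization, each bracket is a convex combination of the $\varphi_i$ plus a function with integral zero and $C^s$ norm $O(c)$. This gives (B) with $M_0=Kp^{K-1}$.

For (C), use in each coordinate the system dual to $(\varphi_1,\dots,\varphi_p,\zeta_k)$. In the first coordinate, compose it with $\Phi_\varepsilon^{-1}$, whose norm on $L^1$ is at most $2/\varepsilon$. These functionals send $f_\xi$ to the fixed tensor $a\mathcal T$. Lemma 5.2(c) and (5.1) give (C).

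*The case $K=3$, $r=4$.* Take $p=3$. In each coordinate put

$$
y_1=\varphi_1+\varphi_2+\zeta,\qquad y_2=\zeta-\varphi_1,\qquad y_3=\zeta-\varphi_2,
$$

where $\zeta$ stands for the function $\zeta_k$ of that coordinate. Let

$$
g_\xi=1-6\varepsilon+\varepsilon\,(y_1\otimes y_2\otimes y_3+y_2\otimes y_3\otimes y_1+y_3\otimes y_1\otimes y_2),
$$

and $f_\xi=g_\xi-3\varepsilon\,\zeta_1\otimes\zeta_2\otimes\zeta_3$. Since $y_1\ge0$ and $y_2,y_3\le0$, property (A) holds. Since $y_1+y_2+y_3=3\zeta$, the terms with exactly two factors $\zeta$ cancel. So the pair has the form (5.2), and (5.3) gives (B) with $M_0=27$.

In each coordinate, use the system dual to the three functions $y_i$, ordered by the term in which they occur, and the constant $1$. Multiply the fourth functional of the first coordinate by $\varepsilon/(1-6\varepsilon)$. Then $f_\xi$ is sent to $\varepsilon\mathcal T'$, where

$$
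\mathcal T'=\sum_{i=1}^4e_i^{\otimes3}-\tfrac19(e_1+e_2+e_3)^{\otimes3}.
$$

We apply Strassen's commutation argument [23]. Contract the first index with $(1,1,-2,1)$, $(1,-1,0,0)$ and $(1,0,0,0)$ to obtain matrices $A,B,C$. For a tensor of rank at most four with $A$ invertible, $A^{-1}B$ and $A^{-1}C$ are simultaneously diagonalizable, so they commute. For $\mathcal T'$, the matrix $A$ is invertible, $A^{-1}B=\operatorname{diag}(1,-1,0,0)$, and $(A^{-1}C)_{12}=-1/9$. These matrices do not commute. Hence $\mathcal T'$ is at positive distance from the tensors of rank at most four, and (5.1) gives (C). ∎

**Proof of Proposition 2.1.** Use the densities $f_\xi\ge1/2$ from the proof of Theorem 2.1, now with $d=\lceil N^{1/(2s+1)}\rceil$ and $\varepsilon=cd^{-s}$. Properties (B) and (C) still hold.

Let $v_0^2$ be the variance of $T_X$ under the uniform law. Then $v_0^2\le2v_{f_\xi}^2$. The $d$ functions $\psi(dx_1-i+1)\chi_1(x_2)$ are orthogonal, have integral zero, and have squared norm at most $1/d$. By Bessel's inequality,

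$$
E_\xi\Big\|\int T_x\,\zeta_1(x_1)\chi_1(x_2)\,dx\Big\|_{HS}^2\le v_0^2/d .
$$

Fix $\xi$ for which the squared norm is at most $v_0^2/d$, and put $f=f_\xi$.

The function $f-\varepsilon\zeta_1\otimes\chi_1$ is a sum of $M-1$ products. So, for small $c$, $E_fT_X$ lies within $\varepsilon v_0/\sqrt d\le0.3\,v_f/\sqrt N$ of an operator of rank at most $M-1$. By Markov's inequality, $\|\widehat T-E_fT_X\|_{HS}\le1.6\,v_f/\sqrt N$ with probability at least $0.6$. With (2.3), the distance from $\widehat T$ to the operators of rank at most $M-1$ is therefore less than $\hat\tau$ with probability at least $1/2$. On that event $\widetilde M<M$. ∎

### 5.2. Upper bounds

**Proof of Lemma 3.1.** Let $\phi$ be the vector formed by a basis of $\mathcal S$. Let $H(t)=t^2/2$ for $0\le t\le1$, and $H(t)=t-1/2$ for $t>1$. On invertible matrices, the function

$$
A\mapsto\int H(|A\phi|)-\log|\det A|
$$

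tends to infinity when $\|A\|\to\infty$ or $\det A\to0$. So it has a minimizer $A$.

Put $y=A\phi$ and $\omega=1/\max(1,|y|)$. Differentiating along $(I+tB)A$ at $t=0$, for arbitrary $B$, gives $\int\omega\,yy^\top=I$. If $g=c\cdot y$, then $\int\omega g^2=|c|^2$ and $\omega|g|\le|c|$. Finally, $\omega^{-1}\le1+\omega|y|^2$, which has integral $1+p$. ∎

The next lemma analyses Steps 1 and 2. For use in Proposition 3.1, we allow the exponent $\beta$ in (3.2) to be any number with

$$
1/2<\beta<1,\qquad s+3\beta/2>1. \tag{5.4}
$$

The value $K/(K+1)$ satisfies (5.4) for every $s>0$. Put

$$
d=n^{1/(2s+\beta)},\qquad\rho=d^{-s}=\sqrt{d^\beta/n},\qquad\bar d=d^{1+\gamma},
$$

where $0<\gamma<\min(s,\ 2\beta-1,\ s+3\beta/2-1)$ is fixed. Fix an integer $\ell\ge\max(M,\ s,\ K(2s+1)/\gamma)$, and let $n$ be large.

Call a block *relevant* if $2^{h(b_1+\cdots+b_K)}\le d$. Since $d\le n^2$, every relevant block lies in $\{0,\dots,2\ell\}^K$. With $n_k=2^{(b_k+1)h}$, a relevant block satisfies

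$$
\prod_kn_k\le2^{Kh}d\lesssim\bar d,\qquad n_k\lesssim\bar d^{1/2}\ \text{ for short }k. \tag{5.5}
$$

In the notation of Step 2, put $\bar u=\sum_{j\in\mathcal J}D_ju$. Let $S_k$ be the linear map from a Euclidean space into $L^2[0,1]$ whose columns are the functions $w$ and $\bar u$ of $x_k$ that come from relevant blocks. Let $S_k+E_{k,t}$ be the same map with each $\bar u$ replaced by $\hat u_t$. The number of columns and $\|S_k\|$ are bounded, and $S_k$ depends only on subsamples 1–4.

**Lemma 5.3.** *Uniformly over $\mathcal F(M,s,L)$, the following hold.*

*(a) There is $j_*$ with $2^{j_*}\asymp d$ such that, with probability tending to one, no set $\mathcal J$ contains a level above $j_*$.*

*(b) For a nonrandom tensor $\Gamma$ with entries in $\{0,1\}$, we have $\|f-(S_1\otimes\cdots\otimes S_K)\Gamma\|_2=O_P(\rho)$.*

*(c) For $t\ge3$, each column of $E_{k,t}$ has $L^2$ norm $O_P(\sqrt{d/n})$ and supremum norm $O_P\big((\sqrt{d/n}+\bar d/n)\log^2n\big)$.*

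*(d) If $t\in\{5,6\}$, and $g$ is a function of the other subsamples with $\|g\|_2\le1$, then $|E_{k,t}^*g|=O_P(n^{-1/2})$.*

**Proof.** We use the bound $f\le L^K$ and these standard properties of piecewise polynomials:

$$
\|D_jg\|_2\lesssim2^{-js}\|g\|_{C^s},\qquad\|D_jg\|_\infty\lesssim\|g\|_\infty,\qquad\|g\|_\infty\lesssim2^{j/2}\|g\|_2\ \text{ for }g\in V_j .
$$

*Irrelevant blocks.* The product form of the components gives $\|f_{\mathbf b}\|_2\lesssim2^{-hs(b_1+\cdots+b_K)}$. The least $i$ with $2^{hi}>d$ is at most $2\ell+1$. Hence

$$
\sum_{\mathbf b\text{ not relevant}}\|f_{\mathbf b}\|_2^2\lesssim\sum_{i:\,2^{hi}>d}(i+1)^{K-1}2^{-2hsi}\lesssim\rho^2. \tag{5.6}
$$

*Short coordinates.* Fix a relevant block and a short coordinate $k$. Put $p=n_k$ and $q=\prod_{l\ne k}n_l$. Then $p\le q$, and $p\lesssim\bar d^{1/2}\le n$.

Write $Y_t=A+N_t$, where the true coefficient matrix $A$ has rank at most $M$. The matrix $Y_t$ is an average of terms $\phi(X^k)\phi'(X^{-k})^\top$. Here $\phi,\phi'$ are vectors of orthonormal functions with $|\phi|^2\lesssim p$ and $|\phi'|^2\lesssim q$.

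We use the matrix Bernstein inequality [24, Theorem 1.6] in the following form. Suppose $n$ i.i.d. matrices $\Upsilon_i$, of dimensions polynomial in $n$, satisfy $\|\Upsilon_i\|\le b$ and $\max(\|E\Upsilon_i\Upsilon_i^\top\|,\|E\Upsilon_i^\top\Upsilon_i\|)\le V$. Then their centred average has norm $O_P((\sqrt{V/n}+b/n)\log n)$. With $V\lesssim q$ and $b\lesssim\sqrt{pq}$, this gives

$$
\|N_1\|=O_P\big(\sqrt{q/n}\,\log n\big).
$$

Condition on subsample 1, and let the columns of $O$ be an orthonormal basis of the row space of $N_1$. The vector $O^\top\phi'$ consists of at most a constant times $p$ orthonormal functions. Since $f$ is bounded, the same inequality applies to $N_2O$ with $V\lesssim p$ and $b\lesssim\sqrt{pq}$. Therefore

$$
\|N_1N_2^\top\|\le\|N_1\|\,\|N_2O\|=O_P\Big(\Big(\frac{\bar d^{1/2}}n+\frac{\bar d}{n^{3/2}}\Big)\log^2n\Big)=O_P(\rho^2).
$$

The last step uses $\gamma<2\beta-1$ and $\gamma<s+3\beta/2-1$.

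Let $\bar N$ be $(N_1+N_2)/2$ multiplied on the right by the projection on the row space of $A$. Then $E\|\bar N\|_{HS}^2\lesssim p/n\lesssim\rho^2$, and $\bar A=A+\bar N$ has rank at most $M\le\ell$. Moreover,

$$
\tfrac12(Y_1Y_2^\top+Y_2Y_1^\top)=\bar A\bar A^\top+\Omega,\qquad\Omega=\tfrac12(N_1N_2^\top+N_2N_1^\top)-\bar N\bar N^\top,
$$

with $\|\Omega\|=O_P(\rho^2)$.

By Weyl's inequality, every eigenvalue of the left side after the $\ell$th is at most $\|\Omega\|$. A unit vector $x$ orthogonal to the first $\ell$ eigenvectors thus satisfies $|\bar A^\top x|^2\le2\|\Omega\|$. Hence

$$
|A^\top x|\le\sqrt{2\|\Omega\|}+\|\bar N\|=O_P(\rho).
$$

As $A$ has rank at most $M$, projecting coordinate $k$ of $f_{\mathbf b}$ on the span of the $w_{\mathbf b,k,i}$ changes $f_{\mathbf b}$ by $O_P(\rho)$ in $L^2$. Doing so in all short coordinates gives

$$
\Big\|f_{\mathbf b}-\sum_v(Q_{b_{k(\mathbf b)}}u)\otimes v\Big\|_2=O_P(\rho), \tag{5.7}
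$$

where the sum runs over the pairs $(u,v)$ of Step 2.

*The long coordinate.* Condition on subsamples 1 and 2, and fix a pair $(u,v)$. Then $\|v\|_2=1$ and $\|u\|_{C^s}\le L^K$. Put $e_{j,t}=\hat u_{j,t}-D_ju$. For any fixed function $g$ and fixed set $\mathcal I$ of levels,

$$
E\Big\langle\sum_{j\in\mathcal I}e_{j,t},\,g\Big\rangle^2\le L^K\|g\|_2^2/n. \tag{5.8}
$$

After conditioning on the other subsamples, this proves (d).

Write $\mu_j=\|D_ju\|_2^2\lesssim2^{-2js}$ and $\nu_j=2^{j\beta}/n$. By (5.8), the statistic $\langle\hat u_{j,3},\hat u_{j,4}\rangle$ has mean $\mu_j$ and variance at most a constant times $\mu_j/n+2^j/n^2$. Choose $j_*$ with $2^{j_*}\asymp d$ so that $\mu_j\le\nu_j/2$ for $j>j_*$. Chebyshev's inequality gives

$$
\sum_{j>j_*}P(j\in\mathcal J)\lesssim\sum_{j>j_*}\big(2^{-j\beta}+2^{-j(2\beta-1)}\big)\to0 .
$$

This proves (a).

If $j$ lies in the band and $\mu_j>2\nu_j$, Chebyshev's inequality also gives

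$$
\mu_j\,P(j\notin\mathcal J)\lesssim\frac1n+\frac{2^j}{n^2\mu_j}\lesssim\nu_j .
$$

The bound $\mu_jP(j\notin\mathcal J)\lesssim\nu_j$ is trivial if $\mu_j\le2\nu_j$. Consequently

$$
E\|Q_{b_{k(\mathbf b)}}u-\bar u\|_2^2\lesssim\sum_{j\le j_*}\nu_j+\sum_{j>j_*}\mu_j\lesssim\rho^2 .
$$

With (5.6) and (5.7), this shows that $f$ is within $O_P(\rho)$ of $\sum_{\mathbf b\text{ relevant}}\sum_v\bar u\otimes v$. Each term of this sum is a product of one column from each $S_k$, which proves (b).

On the event in (a), we have $\|\hat u_t-\bar u\|_2^2\le\sum_{j\le j_*}\|e_{j,t}\|_2^2$. The right side has mean $O(d/n)$ by (5.8).

For the supremum norm, fix $x$ and a level $j\le j_*$ in the band. Then $e_{j,t}(x)$ is a centred average of terms with variance $O(2^j)$. By (5.5), these terms are bounded by $C2^j\|v\|_\infty\lesssim\bar d$. The supremum of a function in $V_j$ is at most a constant times its maximum over $\ell$ equally spaced points in each dyadic interval. Bernstein's inequality, a union bound, and summation over the $O(\log n)$ levels complete the proof of (c). ∎

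The errors $E_{k,t}$ may be much larger than $\rho$. The next lemma shows that the noisy columns can still reproduce $f$, because these errors are nearly orthogonal to its components.

**Lemma 5.4.** *Let $U_k$ be finite-dimensional subspaces of Hilbert spaces $\mathcal H_k$, with orthogonal projections $P_{U_k}$, and let $f\in\bigotimes_kU_k$. Let $S_k,E_k$ be linear maps from a Euclidean space into $\mathcal H_k$. Suppose that $\rho>0$ and*

$$
\|S_k\|\le B,\qquad|\Gamma|\le B,\qquad\big\|f-\big(\textstyle\bigotimes_kS_k\big)\Gamma\big\|\le B\rho,\qquad\|P_{U_k}E_k\|\le\rho .
$$

*Then there are linear maps $W_k$ on $U_k$, with $\|W_k\|\le1/\rho$ and $\|S_kW_k\|\le2$, such that $\Lambda_k=(S_k+E_k)W_k$ satisfies*

$$
\big\|\big(\textstyle\bigotimes_k\Lambda_k^*\big)f-f\big\|\le C(B,K)\rho .
$$

*Norms of tensors are those of the Hilbert tensor product.*

**Proof.** We drop the index $k$. Put $W_0=(S^*S+\rho^2I)^{-1}S^*$ and $\Psi=SW_0$. The singular value decomposition of $S$ gives

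$$
\|W_0\|\le\frac1{2\rho},\qquad0\preceq\Psi\preceq I,\qquad\|(I-\Psi)S\|\le\frac\rho2 .
$$

The operator $\Xi=P_UEW_0|_U$ has norm at most $1/2$. Define $W=W_0(I+\Xi)^{-1}$ on $U$. The bounds on $W$ and $SW$ follow.

Since $P_U\Lambda=(P_U\Psi+\Xi)(I+\Xi)^{-1}$, the restriction of $\Lambda^*$ to $U$ is

$$
I-(I+\Xi^*)^{-1}P_U(I-\Psi),
$$

which has norm at most $3$. Applying $I-\Psi_k$ to coordinate $k$ of $f$ gives a tensor of norm at most $B\rho+B^K\rho/2$. Applying $\Lambda_k^*-I$ gives at most twice this. A telescoping sum over $k$ finishes the proof. ∎

**Proof of Theorem 3.1.** *(i)* Let $P$ be any law, fix $\ell$, and condition on subsamples 1–5. The tensor $PZ$ has rank at most $M(P)$. Put $V=P|Z|^2$. By Markov's inequality, $|\mathbb P_6Z-PZ|^2\le V/(n\delta_\ell)$ with probability at least $1-\delta_\ell$.

If $V>4R^2/(n\delta_\ell)$, Chebyshev's inequality gives

$$
P\big(\mathbb P_6|Z|^2<V/2\big)\le\frac{4R^2}{nV}\le\delta_\ell .
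$$

In every case, then, $V\le2\,\mathbb P_6|Z|^2+4R^2/(n\delta_\ell)$ with probability at least $1-\delta_\ell$. So with probability at least $1-2\delta_\ell$ we have $|\mathbb P_6Z-PZ|\le\hat\tau_\ell$, and hence $\widehat M_\ell\le M(P)$. Finally, $\sum_\ell2\delta_\ell\le\delta$.

*(ii)* Since $\Delta_r^{(2)}(f)\le L^K$, bounded values of $N$ can be absorbed into $C$. Since $\Delta_r$ is nonincreasing in $r$, it suffices to treat $\widehat M_\ell$ for the value of $\ell$ fixed before Lemma 5.3. Put

$$
\lambda=\sqrt{d/n}\,\big/\rho=d^{(1-\beta)/2}.
$$

The choice $\beta=K/(K+1)$ gives

$$
\lambda^Kn^{-1/2}=\rho,\qquad n^{1/(2K)}=\lambda\,d^{s/K}. \tag{5.9}
$$

Let $\mathcal H_k=L^2(\omega_k\,dx)$ and $\mathcal H=\bigotimes_k\mathcal H_k$. Let $U_k\subset\mathcal H_k$ be the span of $f_1^k,\dots,f_M^k$, with orthonormal basis $(g_{k,i})_i$. The functions $\omega_kg_{k,i}$ depend only on subsamples 1–4 and have $L^2$ norm at most one. Lemma 5.3(d) therefore gives $\|P_{U_k}E_{k,5}\|=O_P(n^{-1/2})=o_P(\rho)$.

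Since $\omega_k\le1$, Lemma 5.3(b) also holds in $\mathcal H$. So, with probability tending to one, Lemma 5.4 provides maps $\Lambda_k=(S_k+E_{k,5})W_k$ with

$$
\big\|\big(\textstyle\bigotimes_k\Lambda_k^*\big)f-f\big\|_{\mathcal H}=O_P(\rho). \tag{5.10}
$$

The function $\omega_k\Lambda_kg_{k,i}$ belongs to $\mathcal A_k$. We claim that

$$
\|\omega_k\Lambda_kg_{k,i}\|_*=O_P(\lambda). \tag{5.11}
$$

Drop the index $k$ and put $c=Wg_i$, so that $|c|\le1/\rho$ and $\|Sc\|_{\mathcal H_k}\le2$. By Lemma 5.3(c),

$$
\|(S+E_t)c\|_{\mathcal H_k}=O_P(\lambda)\qquad\text{for }t=3,5 .
$$

The case $t=5$ bounds the $L^2$ norm in (5.11).

For the supremum norm, note that $(S+E_3)c\in\mathcal S_{k,3}$. Lemma 3.1 and Lemma 5.3(c) give

$$
\|\omega(S+E_5)c\|_\infty\le\|(S+E_3)c\|_{\mathcal H_k}+\|(E_5-E_3)c\|_\infty=O_P\Big(\Big(\lambda+\frac{\bar d}{n\rho}\Big)\log^2n\Big).
$$

Here $\bar d/(n\rho)=\lambda^2d^{\gamma-s}\le\lambda^2$. By (5.9), the right side is $O_P(\lambda n^{1/(2K)})$. This proves (5.11).

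By (3.3), we can write $\omega_k\Lambda_kg_{k,i}=\sum_j(C_k)_{ij}a_{k,j}$ with $\|C_k\|=O_P(\lambda)$. Then $(\bigotimes_kC_k)P_fZ$ is exactly the coefficient tensor of $(\bigotimes_k\Lambda_k^*)f$ in the bases $(g_{k,i})$.

The normalization $\|a_{k,j}\|_*\le1$ gives $P_f|Z|^2\le L^K\prod_kp_k$ and $R^2\le n\prod_kp_k$. Hence $\hat\tau_\ell$ and $|\mathbb P_6Z-P_fZ|$ are both $O_P(n^{-1/2})$. By (3.1), some tensor $G$ of rank at most $\widehat M_\ell$ satisfies $|G-P_fZ|=O_P(n^{-1/2})$.

Let $g\in\bigotimes_kU_k$ have coefficient tensor $(\bigotimes_kC_k)G$. It is a sum of $\widehat M_\ell$ products. By (5.9) and (5.10),

$$
\|f-g\|_{\mathcal H}=O_P(\rho)+O_P(\lambda^Kn^{-1/2})=O_P(\rho).
$$

The Cauchy–Schwarz inequality and Lemma 3.1 now give

$$
\Delta_{\widehat M_\ell}(f)\le\|f-g\|_1\le\|f-g\|_{\mathcal H}\prod_k\Big(\int\omega_k^{-1}\Big)^{1/2}=O_P(\rho).
$$

Since $\rho\asymp\rho_N$, this proves (ii).

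*(iii)* Let $K=2$, and repeat the argument with every $\omega_k$ replaced by $1$. This is possible because $\mathcal A_k\supset\mathcal S_{k,5}$, and it yields $\|f-g\|_2=O_P(\rho)$. Only the supremum bound in (5.11) needs a new proof. The term $E_5c$ is bounded as before. So it remains to show that

$$
\|Sc\|_\infty=O_P(\lambda n^{1/4})=O_P(d^{1/3+s/2}).
$$

By (5.5), the columns $w$ of $S$ lie in some $V_{j_0}$ with $2^{j_0}\asymp\bar d^{1/2}$. Since $\|Sc\|_2\le2$,

$$
\|\Pi_{j_0}Sc\|_\infty\lesssim\bar d^{1/4}\le d^{(1+s)/4}.
$$

The remainder $(I-\Pi_{j_0})Sc$ involves only the columns $\bar u$, and we bound it in two ways. On the event of Lemma 5.3(a) it lies in $V_{j_*}$, so its supremum is $O(d^{1/2})$. Also $\|D_ju\|_\infty\lesssim1$ and $|c|\le d^s$, so its supremum is $O(d^s\log n)$. The geometric mean of these bounds is $d^{1/4+s/2}\sqrt{\log n}=o(d^{1/3+s/2})$. ∎

**Proof of Proposition 3.1.** Run Steps 1 and 2 with $\beta'$ in place of $\beta$, and with the value of $\ell$ required by Lemma 5.3. Condition (5.4) holds because $s\ge1/4$ and $\beta'>1/2$. Since $s$ is known, so are the relevant blocks and $\Gamma$. We can therefore compute

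$$
G_k=\text{the symmetric part of }(S_k+E_{k,5})^*(S_k+E_{k,6}).
$$

Let $G_k^+$ be its positive part. Define $\widehat\Delta_r$ as the Euclidean distance from $(\bigotimes_k(G_k^+)^{1/2})\Gamma$ to the tensors of rank at most $r$.

Let $\bar E_k$ be the projection of $(E_{k,5}+E_{k,6})/2$ on the range of $S_k$, and put $\bar S_k=S_k+\bar E_k$. Parts (c) and (d) of Lemma 5.3 give

$$
\|\bar E_k\|=O_P(n^{-1/2}),\qquad\|E_{k,5}^*E_{k,6}\|=O_P(\sqrt d/n).
$$

Expanding $G_k$, we obtain

$$
\|G_k-\bar S_k^*\bar S_k\|\le\|E_{k,5}^*E_{k,6}\|+\|\bar E_k\|^2=O_P(\rho^2).
$$

Replacing $G_k$ by $G_k^+$ at most doubles this error. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Hence $(G_k^+)^{1/2}=(\bar S_k^*\bar S_k)^{1/2}+O_P(\rho)$.

By polar decomposition, the tensors $(\bigotimes_k(\bar S_k^*\bar S_k)^{1/2})\Gamma$ and $(\bigotimes_k\bar S_k)\Gamma$ have the same distance to rank $r$. By Lemma 5.3(b), the second is within $O_P(\rho)$ of $f$. Distance to a set is 1-Lipschitz, so $\sup_r|\widehat\Delta_r-\Delta_r^{(2)}(f)|=O_P(\rho)$, where now $\rho\asymp N^{-s/(2s+\beta')}$. ∎
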